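# A single family of facets for the maximum edge subgraph polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge subgraph problem asks for $k$ vertices of a graph $G=(V,E)$ that span as many edges as possible. Bonomo, Marenco, Saban and Stier-Moses gave sufficient conditions for five families of inequalities to induce facets of its polytope, and conjectured that two of them have a common generalization. Assuming $2\le k\le |V|-2$, we introduce the *threshold inequalities*, which are built from a forest, two vertex sets and a mixed knapsack inequality. When both vertex sets are nonempty, we give necessary and sufficient conditions for them to induce facets. For a *uniform* subfamily we give a combinatorial criterion that also allows empty sets. This subfamily covers the five earlier families in the ranges where they were stated to induce facets, provided some edge variable occurs, and it settles the conjecture. We also determine all facets supported on $k+1$ vertices when $|V|\ge 2k+1$, and the whole polytope when $G$ has maximum degree at most one.

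*Keywords:* Polyhedral combinatorics, maximum edge subgraph problem, mixed knapsack sets

## 1. Introduction

A tightly knit group in a social network need not be a clique, since a few of its ties may be absent. One way to detect such groups is to fix their size $k$ and maximize the number of ties inside. This is the *maximum edge subgraph problem*, also called the densest $k$-subgraph problem. It is NP-hard, and integer programming formulations for it were compared in [2].

Bonomo, Marenco, Saban and Stier-Moses [3] studied the polytope $P(G,k)$ of one of these formulations. They introduced the generalized neighborhood, matching, forest, tree and disjoint matching inequalities, extending the star and tree inequalities of [6, 10]. Each family has its own sufficient facet conditions, and all edge coefficients are 0 or 1. They conjectured that the last two families are cases of a single one. Marenco and Saban [9] described the polytope of a star, conjectured a description for disjoint edges, and gave three more families. We know [9] only through its abstract, so special cases of our inequalities may occur there.

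In this work we replace the five families by one, and the sufficient conditions by exact ones. A threshold inequality uses any number of trees, of any shapes, with the remaining vertices split into sets $A$ and $B$. For $2\le k\le |V|-2$ we prove the following.

- If $A$ and $B$ are nonempty, the inequality induces a facet if and only if an associated knapsack inequality does and two explicit conditions hold (Theorem 2).
- For uniform threshold inequalities the criterion is purely combinatorial, and $A$ and $B$ may be empty (Theorem 3). This gives facets with arbitrarily large edge coefficients.
- As a special case, the conjecture of [3] holds, and the size hypotheses in the facet theorems for tree and disjoint matching inequalities [3, Theorems 8 and 10] can be deleted (Corollary 1).
- No other nontrivial facets exist on supports of $k+1$ vertices when $|V|\ge2k+1$ (Theorem 4). The matching inequalities complete the linear relaxation when $G$ has maximum degree at most one (Theorem 5).

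Several ingredients have precedents. Weighting a tree edge by a truncated subtree size is the idea of the knapsack tree inequalities of Ferreira et al. [5]. Armbruster et al. [1] characterized when these induce facets of a different polytope, the bisection cut polytope. Their condition on branchless paths is analogous to our condition on corridors, which also resembles the obstructions to pebble motion in [7]. The knapsack set that we use was studied by Marchand and Wolsey [8].

Section 2 fixes the formulation. Section 3 introduces the inequalities and proves the facet criteria. Section 4 contains the two completeness results, and Section 5 lists open questions.

## 2. Integer Programming Formulation

Throughout, $2\le k\le |V|-2$. We write $x(S)=\sum_{v\in S}x_v$, and similarly for other vectors. We put $w^+=\max\{w,0\}$ and let $E(S)$ be the set of edges with both ends in $S$.

The polytope $P(G,k)$ is the convex hull of the integer solutions of

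$$x(V)=k, \tag{1}$$

$$0\le x_v\le 1\quad (v\in V),\qquad 0\le z_{uv}\le x_u,\ \ z_{uv}\le x_v\quad (uv\in E). \tag{2}$$

Its dimension is $|V|+|E|-1$ [3, Theorem 1]. The system (2) alone is totally unimodular and so defines an integral polytope.

For $F\subseteq E$, let $\mathcal Q(F)$ be the vector space of set functions

$$g(S)=\alpha(S)-\gamma(F\cap E(S)),\qquad \alpha\in\mathbb R^V,\ \gamma\in\mathbb R^F .$$

Such a function is additive over the components that $S$ induces in $(V,F)$. Put $g^*(Y)=g(V)-g(V\setminus Y)$. The map $g\mapsto g^*$ is a linear involution of $\mathcal Q(F)$ that fixes the cardinality function $|\cdot|$.

Consider an inequality $\sum_v a_vx_v-\sum_{e\in F}c_ez_e\ge\rho$ with $F\ne\emptyset$ and all $c_e>0$. Let $f\in\mathcal Q(F)$ have the same coefficients. The inequality is valid if and only if $f(S)\ge\rho$ for every $k$-set $S$. A $k$-set with $f(S)=\rho$ is called *tight*.

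**Lemma 1.** *A valid inequality of this form induces a facet if and only if*

*(a) every $g\in\mathcal Q(F)$ that is constant on the tight sets is a linear combination of $f$ and $|\cdot|$, and*

*(b) every edge of $E\setminus F$ has both ends in some tight set.*

*Proof.* At the integer points of the face, $x$ is the incidence vector of a tight set, $z_{uv}=x_ux_v$ on $F$, and $z_{uv}\le x_ux_v$ is arbitrary elsewhere. The face is proper. Hence it is a facet exactly when every linear form that is constant on it is a combination of $x(V)$ and the left-hand side of the inequality.

If (b) fails for $e$, the form $z_e$ violates this requirement. If (b) holds, switching $z_e$ between 0 and 1 shows that every such form has zero coefficients on $E\setminus F$. The requirement is then (a). $\square$

## 3. Valid Inequalities

### 3.1. Trees with a Threshold

Let $T$ be a tree with $n\ge2$ vertices. We identify $T$ with its vertex set, and connectivity always refers to its edges. Deleting an edge $e$ leaves two components, called *branches*. The *head* of a branch is its end of $e$.

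A set $Y\subsetneq T$ is a *fringe* if $T\setminus Y$ is connected or, equivalently, if every component of $Y$ is a branch. By deleting leaves from its complement, a fringe can be enlarged to any size up to $n-1$ while avoiding a prescribed vertex of the complement.

Suppose that $T$ is a component of $(V,F)$ and $g\in\mathcal Q(F)$. For a nonempty connected $X\subseteq T$, additivity of $g^*$ gives

$$g(X)=g(T)-\sum_{D}g^*(D),\qquad g^*(D)=g(T)-g(T\setminus D), \tag{3}$$

where $D$ ranges over the components of $T\setminus X$. Thus the restriction of $g$ to subsets of $T$ is determined by its values on $T$ and on the $2n-2$ branches. These restrictions form a space of dimension $2n-1$, so the values can be prescribed arbitrarily.

For a real *threshold* $r$ with $1\le r\le n-1$, define $f_{T,r}$ by $f_{T,r}(T)=r$ and $f_{T,r}(C)=\min\{|C|,r\}$ for every branch $C$. Its coefficients are

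$$a_v=r-\sum_{D\text{ component of }T-v}(|D|-n+r)^+,\qquad c_e=\min\{|C|,\ n-|C|,\ r,\ n-r\}, \tag{4}$$

where $C$ is either branch of $e$. The first formula is (3) for $X=\{v\}$. The second follows from $c_e=f_{T,r}(C)+f_{T,r}(T\setminus C)-f_{T,r}(T)$.

**Lemma 2.** *Every $X\subseteq T$ satisfies $f_{T,r}(X)\ge\min\{|X|,r\}$. Equality holds if and only if $X$ is connected with $|X|\ge r$, or $X$ is a fringe with $|X|\le r$.*

*Proof.* The empty set is a fringe and has value 0. Let $X$ be nonempty and connected, and let $D_1,\dots,D_m$ be the components of $T\setminus X$. By (3),

$$f_{T,r}(X)=r-\sum_{i}\bigl(|D_i|-(n-r)\bigr)^+\ \ge\ r-\Bigl(\sum_i|D_i|-(n-r)\Bigr)^+=\min\{|X|,r\}.$$

Equality holds exactly when $m\le1$ or $\sum_i|D_i|\le n-r$, that is, when $X$ is a branch or $|X|\ge r$.

If $X$ has components $X_1,\dots,X_s$ with $s\ge2$, then $\sum_i\min\{|X_i|,r\}\ge\min\{|X|,r\}$, with equality exactly when $|X|\le r$. In that case every $X_i$ has fewer than $r$ vertices, so it attains its own bound exactly when it is a branch. $\square$

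### 3.2. Threshold Inequalities

We now combine several trees.

**Definition 1.** *Partition $V$ into possibly empty sets $A,B$ and the vertex sets of $t\ge1$ trees $T_1,\dots,T_t$ of $G$, not necessarily induced. Let $n_j=|T_j|\ge2$, choose thresholds $1\le r_j\le n_j-1$, and let $F$ be the set of tree edges. Put $q=k-|A|$ and*

$$d(J)=q-\sum_{j\in J}n_j\quad (J\subseteq\{1,\dots,t\}),\qquad \rho=\min_J\{r(J)+d(J)^+\}.$$

*The associated threshold inequality is*

$$x(B)+\sum_{j=1}^t\sum_{v\in T_j}a_vx_v-\sum_{e\in F}c_ez_e\ \ge\ \rho, \tag{5}$$

*where the coefficients on $T_j$ are given by (4) with $n=n_j$ and $r=r_j$.*

The set function of (5) is $f(S)=|S\cap B|+\sum_jf_j(S\cap T_j)$, where $f_j=f_{T_j,r_j}$. Call $J$ *optimal* if it attains $\rho$. Comparing an optimal $J$ with the set obtained by adding or removing $j$ gives

$$d(J)\le r_j\quad(j\notin J),\qquad -d(J)\le n_j-r_j\quad(j\in J). \tag{6}$$

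If equality holds in (6), that neighboring set is optimal too.

Let $I(J)=A\cup\bigcup_{j\in J}T_j$ and $O(J)=V\setminus I(J)$, so that $|I(J)|=k-d(J)$. A *fringe* of $I(J)$ or $O(J)$ is a subset of it that meets each of its trees in a fringe. A *$d$-fringe* is a fringe with $d$ vertices.

**Theorem 1.** *The threshold inequality (5) is valid for $P(G,k)$. Its tight sets are exactly the following, where $J$ ranges over the optimal sets:*

*(T1) $I(J)\cup Y$, where $d(J)\ge0$ and $Y$ is a $d(J)$-fringe of $O(J)$;*

*(T2) $I(J)\setminus Y$, where $d(J)\le0$ and $Y$ is a $(-d(J))$-fringe of $I(J)$.*

*Proof.* Let $|S|=k$. Choose $J$ so that $|S\cap T_j|\ge r_j$ for $j\in J$ and $|S\cap T_j|\le r_j$ for $j\notin J$. Lemma 2 and the identity $|S\cap O(J)|=d(J)+|I(J)\setminus S|$ give

$$f(S)\ \ge\ r(J)+|S\cap O(J)|\ \ge\ r(J)+d(J)^+\ \ge\ \rho .$$

Suppose that $S$ is tight. By Lemma 2 we may choose $J$ so that $S\cap T_j$ is connected for $j\in J$ and is a fringe for $j\notin J$. Equality in the second step means that $I(J)\subseteq S$ or $S\subseteq I(J)$. Equality in the third means that $J$ is optimal. Hence $S$ has the form (T1) or (T2). Conversely, these sets are tight by (6) and Lemma 2. $\square$

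This description makes condition (b) of Lemma 1 explicit. For $uv\in E\setminus F$, let $\ell_J(u,v)$ be the least size of a fringe of $O(J)$ that contains $\{u,v\}\cap O(J)$. Each of $u,v$ that lies in $B$ contributes 1 to it. Each tree $T_j\subseteq O(J)$ that meets $\{u,v\}$ contributes $n_j$ minus the largest order of a component of $T_j-\{u,v\}$.

Call $uv$ *covered* if some optimal $J$ satisfies one of the following:

- $\ell_J(u,v)\le d(J)$;
- $d(J)\le0$, both $u$ and $v$ lie in $I(J)$, and, if they lie in the same tree, the tree path joining them has at most $k$ vertices.

**Lemma 3.** *An edge of $E\setminus F$ has both ends in a tight set if and only if it is covered.*

*Proof.* Let $J$ be optimal. We have $d(J)<|O(J)|$, and $d(J)<n_j$ for $j\notin J$ by (6). So every fringe of $O(J)$ with at most $d(J)$ vertices extends to a $d(J)$-fringe. The first alternative therefore describes the sets (T1).

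A set (T2) that contains two vertices of a tree contains the path between them, so the second alternative is necessary for these sets. Suppose that it holds. If some tree of $I(J)$ contains at most one of $u,v$, then by (6) we can choose $Y$ inside that tree and avoid $u,v$. Otherwise $I(J)$ is $A$, or $A$ together with one tree that contains $u$ and $v$. Let $R$ be $\{u,v\}$ or the tree path, respectively. Fringes avoiding $R$ exist in all sizes up to $|I(J)|-|R|\ge|I(J)|-k=-d(J)$. $\square$

### 3.3. Facet Conditions

We first determine what the fringes of one fixed size say about a function.

Let $W$ be a forest. Its components, called *parts*, are single vertices or trees with at least two vertices. Let $d$ be an integer with $1\le d<|W|$ and $d<|T|$ for each of these trees $T$. A *piece* is a single-vertex part or a branch with at most $d$ vertices. The pair $(W,d)$ is *rigid* if every $g\in\mathcal Q$ that is constant on the $d$-fringes of $W$ satisfies $g(C)=\mu|C|$ on all pieces $C$, for some $\mu$. Here $\mathcal Q$ is taken over the edges of $W$.

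A *corridor of order $m$* in a tree $T$ is a path with $m$ vertices, none of them a leaf of $T$, whose inner vertices have degree two in $T$.

**Lemma 4.** *If $W$ has at least two parts, then $(W,d)$ is rigid. If $W$ is one tree $T$, then $(W,d)$ is rigid if and only if $T$ has no corridor of order $|T|-d$.*

*Proof.* For a branch $C$ with head $u$, put $\Delta(C)=g(C)-g(C-u)$. The components of $C-u$ are smaller branches. By induction, the values of $\Delta$ on the branches with at most $d$ vertices determine those of $g$ and can be prescribed freely. Moreover, $g=\mu|\cdot|$ on these branches if and only if $\Delta=\mu$ on them. If $C$ is a component of a fringe $Y$, then $Y-u$ is a fringe and $g(Y)-g(Y-u)=\Delta(C)$.

Suppose that $W$ has at least two parts and $g$ is constant on $d$-fringes. If all parts are single vertices, exchanging one vertex for another proves the claim. Otherwise let $C$ be a piece in a tree $T$, with head $u$. Let $b$ be a single-vertex part or a leaf of another tree. Enlarge $C$ to a $d$-fringe $Y\subseteq T$ that has $C$ as a component. Comparing $Y$ with $Y-u+b$ gives $\Delta(C)=g(\{b\})$. This holds for all choices of $C$ and $b$, and $\Delta(\{b\})=g(\{b\})$ when $b$ is a leaf. Hence all these values coincide.

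Now let $W=T$ and $m=|T|-d$. The $d$-fringes are the complements of the subtrees with $m$ vertices.

Any two subtrees of equal order are linked by steps that add an adjacent vertex and then delete a leaf. Indeed, while the current subtree misses the target, add the next vertex towards the target and delete another leaf. Once they meet, add a vertex of the target and delete a leaf outside it.

Let $Z$ denote a subtree with $m+1$ vertices. For a leaf $u$ of $Z$, let $C(Z,u)$ be the branch with head $u$ defined by the edge of $Z$ at $u$. The branches of this form are exactly those with at most $d$ vertices, and

$$g\bigl(T\setminus(Z-u)\bigr)=g(T\setminus Z)+\Delta(C(Z,u)).$$

By the linking property, $g$ is constant on $d$-fringes if and only if, for every $Z$, the value $\Delta(C(Z,u))$ is the same for all leaves $u$. Denote this value by $\Delta(Z)$. Rigidity means that $\Delta(Z)$ must be independent of $Z$.

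If $m=1$, each $Z$ is an edge, and different edges have different branches. So rigidity holds exactly when $T$ has one edge, that is, when it has no corridor of order 1. Assume from now on that $m\ge2$.

Suppose that there is no corridor of order $m$. By the linking property it suffices to compare $Z=X+u$ and $Z'=X+u'$, where $X$ is a subtree with $m$ vertices. If a leaf $w$ of $X$ is adjacent to neither $u$ nor $u'$, then $C(Z,w)=C(Z',w)$, and so $\Delta(Z)=\Delta(Z')$. Otherwise $X$ is a path, with $u$ and $u'$ attached at opposite ends. As $X$ is not a corridor, one of its inner vertices has a neighbor $u''\notin X$. The previous case then gives $\Delta(Z)=\Delta(X+u'')=\Delta(Z')$.

Conversely, let $X$ be a corridor of order $m$. The edges of $T$ outside $X$ form two nonempty classes, one at each end of $X$. Each $Z$ has $m$ edges, so it contains edges of exactly one class, which we call its type. Both types occur.

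The type is determined by any branch $C(Z,u)$. This is clear if the edge of $Z$ at $u$ lies outside $X$. If that edge lies in $X$, then $Z-u$ is contained in the opposite branch, which contains edges of only one class. We may therefore set $\Delta(Z)=0$ on one type and $\Delta(Z)=1$ on the other, and $(T,d)$ is not rigid. $\square$

The facet criterion involves the mixed knapsack polyhedron

$$K=\operatorname{conv}\Bigl\{(y,s)\in\{0,1\}^t\times\mathbb R_+:\ \sum_jn_jy_j+s\ge q\Bigr\}.$$

**Theorem 2.** *Let $A$ and $B$ be nonempty. The threshold inequality (5) induces a facet of $P(G,k)$ if and only if the following conditions hold.*

*(C1) The inequality $\sum_jr_jy_j+s\ge\rho$ induces a facet of $K$.*

*(C2) For each $j$ and each branch $C$ of $T_j$, some optimal $J$ satisfies either $j\notin J$ and $|C|\le d(J)$, or $j\in J$ and $n_j-|C|\le-d(J)$.*

*(C3) Every edge of $E\setminus F$ is covered.*

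*Proof.* By Lemmas 1 and 3, we must show that Lemma 1(a) is equivalent to (C1) and (C2) together.

The polyhedron $K$ is full-dimensional. The inequality in (C1) is valid for it, and its face is spanned by the points $(\chi^J,d(J)^+)$ with $J$ optimal. Thus (C1) is equivalent to the following statement:

$$\text{if }\beta(J)+\mu\, d(J)^+\text{ is constant over the optimal sets, then }\beta_j=\mu r_j\text{ for all }j. \tag{7}$$

Assume (C1) and (C2), and let $g\in\mathcal Q(F)$ be constant on the tight sets.

**Claim 1: There are optimal sets with $d(J)>0$ and optimal sets with $d(J)<0$.** If there were none of the first kind, $\beta=0$ and $\mu=1$ would contradict (7). If there were none of the second kind, $\beta_j=n_j$ and $\mu=1$ would contradict it.

**Claim 2: After subtracting a multiple of $|\cdot|$ from $g$, there is a number $\mu$ with the following properties for all optimal $J$. If $d(J)>0$, then $g=\mu|\cdot|$ on the pieces of $(O(J),d(J))$. If $d(J)<0$, then $g^*=0$ on the pieces of $(I(J),-d(J))$.** On the sets (T1) we have $g(I(J)\cup Y)=g(I(J))+g(Y)$. So, if $d(J)>0$, then $g$ is constant on the $d(J)$-fringes of $O(J)$. Lemma 4 applies by (6). The set $O(J)$ has at least two parts, because it contains $B$ and $|O(J)|>d(J)$. We obtain a constant $\mu_J$, and it equals $g(\{b\})$ for every $b\in B$.

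On the sets (T2) we have $g(I(J)\setminus Y)=g(I(J))-g^*(Y)$. If $d(J)<0$, the same argument gives $g^*=\nu_J|\cdot|$ on the pieces of $(I(J),-d(J))$, with $\nu_J=g(\{a\})$ for every $a\in A$. Thus the $\mu_J$ all agree, and the $\nu_J$ have a common value $\nu$. Subtract $\nu|\cdot|$.

By Claims 1 and 2, $g$ now takes the value 0 on each vertex of $A$ and the value $\mu$ on each vertex of $B$.

**Claim 3: $g(T_j)=\mu r_j$ for all $j$.** Put $\beta_j=g(T_j)$. Every optimal $J$ gives at least one tight set, and by Claim 2 its value is $\beta(J)+\mu\,d(J)^+$. Now apply (7).

**Claim 4: $g=\mu f$.** It remains to compare the two functions on a branch $C$ of $T_j$. Take $J$ from (C2). In the first case, $|C|\le r_j$ by (6), and $g(C)=\mu|C|=\mu f(C)$. In the second, $|C|\ge r_j$ by (6), and $g(C)=g(T_j)-g^*(T_j\setminus C)=\mu r_j=\mu f(C)$.

This proves Lemma 1(a). For the converse, assume Lemma 1(a).

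Suppose that (C2) fails for a branch $C$ of $T_j$, with defining edge $uv$ and head $u$. Consider a tight set that contains $u$ but not $v$. In case (T1), $j\notin J$ and $C$ is a component of $Y$. In case (T2), $j\in J$ and $T_j\setminus C$ is a component of $Y$. Both are excluded by the failure of (C2). So the function corresponding to $x_u-z_{uv}$ vanishes on all tight sets. It is nonzero and vanishes on the vertices of both $A$ and $B$. Hence it is not a combination of $f$ and $|\cdot|$, a contradiction.

To prove (7), let $(\beta,\mu)$ satisfy its hypothesis. Define $g$ to be 0 on the vertices of $A$ and $\mu$ on those of $B$, and put $g(T_j)=\beta_j$. On the branches of $T_j$, put $g(C)=\mu|C|$ if $|C|\le r_j$, and $g(C)=\beta_j$ otherwise. By (6), a set (T1) has value $\beta(J)+\mu\,d(J)$.

In a set (T2), a component $D$ of $Y\cap T_j$ has $|D|\le n_j-r_j$. If this inequality is strict, then $g^*(D)=0$. Otherwise equality holds in (6), so $J-j$ is optimal and $d(J-j)=r_j$. Comparing $J$ with $J-j$ gives $\beta_j=\mu r_j$, and again $g^*(D)=0$. Hence a set (T2) has value $\beta(J)$.

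Therefore $g$ is constant on the tight sets, and $g=\lambda f+\lambda'|\cdot|$ for some $\lambda,\lambda'$. Evaluating on a vertex of $A$ and on a vertex of $B$ gives $\lambda'=0$ and $\lambda=\mu$. Thus $\beta_j=\mu r_j$. $\square$

For example, take $(n_1,n_2,n_3)=(2,2,4)$, thresholds $(1,1,2)$ and $q=5$. Then $\rho=3$, the optimal sets are $\{1,2\},\{3\},\{1,3\},\{2,3\}$, and (7) holds. Condition (C2) holds if $T_3$ is a star and fails if $T_3$ is a path.

### 3.4. Uniform Threshold Inequalities

We next single out a subfamily for which (C1) and (C2) are automatic.

**Definition 2.** *A threshold inequality is uniform, of level $p$, in each of the following cases:*

*(U1) $r_j=q$ for all $j$, and $p=1$;*

*(U2) $n_j-r_j=\sum_in_i-q$ for all $j$, and $p=t$;*

*(U3) all $n_j$ equal $n$, all $r_j$ equal $r$, and $q=(p-1)n+r$ for an integer $p$ with $1<p<t$.*

The corresponding knapsack inequalities are of the continuous cover and mixed-integer rounding types; see [8]. Direct evaluation gives $\rho=q$, $\rho=\sum_jr_j$ and $\rho=pr$, respectively. In all three cases the optimal sets are exactly those with $p-1$ or $p$ elements, and

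$$d(J)=r_j\quad(|J|=p-1,\ j\notin J),\qquad -d(J)=n_j-r_j\quad(|J|=p,\ j\in J). \tag{8}$$

In particular, every edge of $G$ that meets $A$ is covered.

**Theorem 3.** *A uniform threshold inequality of level $p$ induces a facet of $P(G,k)$ if and only if every edge of $E\setminus F$ is covered and the following conditions hold.*

*(i) If $A=\emptyset$ and $p=1$, then $t=1$ and $T_1$ has no corridor of order $r_1$.*

*(ii) If $B=\emptyset$ and $p=t$, then $t=1$ and $T_1$ has no corridor of order $n_1-r_1$.*

*Proof.* Condition (C2) follows from (8). So does (7), by comparing $J$ with $J+j$ for $|J|=p-1$ and $j\notin J$. In the sufficiency part of Theorem 2, the assumption $A,B\ne\emptyset$ was used only in Claim 2. We derive that claim from (i) and (ii).

For $|J|=p-1$, the set $O(J)$ has $|B|+t-p+1$ parts. This is at least two unless $B=\emptyset$ and $p=t$, and then (ii) applies. In either case $(O(J),d(J))$ is rigid by Lemma 4. The constants $\mu_J$ agree:

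- if $B\ne\emptyset$, every $O(J)$ contains $B$;
- if $p<t$, any two trees lie in a common $O(J)$, and $\mu_J$ is the value of $g$ on any leaf in $O(J)$;
- otherwise $t=1$, and there is only one such $J$.

For $|J|=p$, the set $I(J)$ has $|A|+p$ parts. The same argument, using (i), gives rigidity and a common value of the $\nu_J$. This proves sufficiency.

For necessity, we exhibit in each excluded case a function that violates Lemma 1(a).

First let $t\ge2$. If $A=\emptyset$ and $p=1$, then $r_1=k$, and every tight set satisfies $f_1(S\cap T_1)-|S\cap T_1|=0$. If $B=\emptyset$ and $p=t$, every tight set satisfies $f_1(S\cap T_1)=r_1$, by Theorem 1 and (8). Both functions have nonzero edge coefficients on $T_1$ and none on $T_2$. So neither is a combination of $f$ and $|\cdot|$.

Now let $t=1$ and $B=\emptyset$, and suppose that $T_1$ has a corridor of order $n_1-r_1$. Lemma 4 gives a function $h$ that has a constant value $h_0$ on the $r_1$-fringes, but is not proportional to $|\cdot|$ on the branches with at most $r_1$ vertices. Define $g=h$ on these branches, $g=h_0$ on the larger branches and on $T_1$, and $g=0$ on $A$.

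A branch with exactly $r_1$ vertices has value $h_0$. Hence $g^*(D)=0$ for every branch with $|D|\le n_1-r_1$, and $g=h_0$ on all tight sets. But every combination of $f$ and $|\cdot|$ is proportional to $|\cdot|$ on the branches with at most $r_1$ vertices.

Finally, let $t=1$ and $A=\emptyset$, and suppose that $T_1$ has a corridor of order $r_1$. Take $h$ and $h_0$ from Lemma 4 with $d=n_1-r_1$. Prescribe $g^*=h$ on the branches with at most $d$ vertices, $g^*=h_0$ on the larger branches and on $T_1$, and $g^*=0$ on $B$. Then $g$ vanishes on the branches with at most $r_1$ vertices, and on all tight sets. Since $f^*=0$ on the branches with at most $d$ vertices, $g^*$ is not a combination of $f^*$ and $|\cdot|$. $\square$

For example, let $T_1$ be a path with $2r$ vertices, let $A,B\ne\emptyset$, and let $r_1=q=r$. The vertex coefficients along the path are $1,2,\dots,r,r,\dots,2,1$, and the edge coefficients are $1,2,\dots,r,\dots,2,1$. The inequality induces a facet whenever all other edges of $G$ are covered, for instance when they all meet $A$. Thus facets supported on a path can have arbitrarily many distinct edge coefficients.

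### 3.5. The Five Earlier Families

We begin with the two families in the conjecture of [3]. The validity of the next inequality is in the spirit of [6, 10], and we do not claim it as new. The point here is the exact criterion.

**Corollary 1.** *Let $|U|=k+1$, and let $F\subseteq E(U)$ be acyclic. Let $\kappa$ be the number of components of $(U,F)$, counting isolated vertices. Then*

$$z(F)\ \le\ \kappa-1+\sum_{v\in U}(\deg_F(v)-1)\,x_v \tag{9}$$

*is valid for $P(G,k)$. If $F\ne\emptyset$, it induces a facet if and only if*

*(a) no vertex incident with all edges of $F$ has a neighbor in $V\setminus U$, and*

*(b) $F$ is not a matching, or $E(V\setminus U)=\emptyset$.*

*Proof.* For $F=\emptyset$ the inequality reads $x(U)\le k$. Otherwise let $A$ be the set of isolated vertices of $(U,F)$, let $B=V\setminus U\neq\emptyset$, and put $r_j=n_j-1$. This is case (U2). By (4), $a_v=\deg_F(v)$ and $c_e=1$, and subtracting (5) from (1) gives (9). A tree with $n_1$ vertices has no corridor of order $n_1-1$, so (i) and (ii) hold.

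By Theorem 1, a tight set is obtained from $U$ by deleting a nonempty connected set $Z$ of $(U,F)$ and adding $|Z|-1$ vertices of $B$. Any two vertices of $U$ lie in a tight set, since $|U|\ge3$. Vertices $u\in U$ and $v\in B$ do so exactly when some edge of $F$ avoids $u$. Two vertices of $B$ do so exactly when $F$ has a connected set with three vertices. $\square$

The *tree inequalities* of [3] are the case of one tree together with isolated vertices. The *disjoint matching inequalities* are the case of one tree with at least three vertices together with a nonempty matching. Hence every tree inequality whose tree is not a star induces a facet, and so does every disjoint matching inequality. The conditions on the number of leaves and on the branch sizes in [3, Theorems 8 and 10] are not needed.

The other three families are obtained as follows, again using (1).

*Generalized neighborhood inequalities.* Let $i\notin A$, $|A|\le k-2$ and $|N(i)\cup A|\ge k$. Take the star with center $i$ and leaves $N(i)\setminus A$, with $r_1=q$. Then (5) becomes

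$$x(A)+\sum_{j\in N(i)\setminus A}z_{ij}\le|A|+(k-|A|-1)x_i .$$

A star has no corridor of order at least two, and all other edges are covered because $q\ge2$. So Theorem 3 contains [3, Theorem 2].

*Forest inequalities.* Case (U1) with $q=1$ gives $1+z(F)\le x(V\setminus A)$, where $|A|=k-1$. By Theorem 3, it induces a facet if and only if the ends of every other edge of $G-A$ are joined in $F$ by a path with at most $k$ vertices. Thus, for $F\ne\emptyset$, the sufficient condition of [3, Theorem 6] is also necessary.

*Matching inequalities.* Let $F$ be a matching $M$, with $r_j=1$ and $q=2p-1$, where $1\le p\le|M|$. Then (5) becomes

$$x(A)+z(M)\le\frac{|A|+k-1}{2}. \tag{10}$$

For $p\ge2$, Theorem 3 gives a facet exactly when $M$ is a maximal matching of $G-A$. For $p=1$, it gives a facet exactly when $M$ contains all edges of $G-A$. The case $|A|=k-1$ of [3, Theorem 4] therefore needs this additional hypothesis.

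## 4. Complete Descriptions

This section presents two settings in which no further inequalities are needed. Call a facet *trivial* if it is induced by one of the constraints (2). We use two standard observations. First, if a facet-inducing inequality is a sum of valid inequalities, then one of the summands induces the same facet. Second, a nontrivial facet $\sum\alpha_vx_v-\sum\gamma_ez_e\ge\beta$ has $\gamma\ge0$, because $\gamma_e<0$ forces $z_e=0$ on the face.

### 4.1. Facets Supported on $k+1$ Vertices

We use Edmonds' branching theorem [4]: if at least $\sigma$ arcs of a digraph enter every nonempty vertex set that avoids a root $o$, then the digraph has $\sigma$ arc-disjoint spanning arborescences rooted at $o$.

**Theorem 4.** *Let $|V|\ge2k+1$ and $|U|=k+1$. If a nontrivial facet of $P(G,k)$ is induced by an inequality that involves only variables of $U$ and $E(U)$, then it is induced by (9) for some nonempty acyclic $F\subseteq E(U)$.*

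*Proof.* Write the inequality as $\sum\alpha_vx_v-\sum\gamma_ez_e\ge\beta$ with $\gamma\ge0$, and let $g$ be its set function. The coefficients outside $U$ are zero, so the inequality is unique up to scaling, and we may assume that it is integral.

Since $|V\setminus U|\ge k$, every proper subset of $U$ is the intersection of $U$ with a $k$-set. Put $\sigma=\beta-g(U)$ and $\eta_v=\sum_{e\ni v}\gamma_e-\alpha_v$. Then every nonempty $Z\subseteq U$ satisfies

$$g(U\setminus Z)-g(U)=\eta(Z)-\gamma(E(Z))\ \ge\ \sigma .$$

If $\sigma\le0$, the inequality holds on the integral polytope (2), and the facet is trivial. So $\sigma>0$.

Take $\gamma_e$ copies of each edge $e\in E(U)$. Since $\gamma(E(Z))\le\eta(Z)$ for all $Z$, Hall's theorem lets us orient the copies so that each $v$ has indegree at most $\eta_v$. Add a root $o$, and add arcs $o\to v$ until each $v$ has indegree exactly $\eta_v$. The number of arcs entering $Z$ is now $\eta(Z)-\gamma(E(Z))$. Hence there are $\sigma$ arc-disjoint spanning arborescences.

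Associate the form $x_u-z_{uv}$ with an arc $u\to v$, and the form $1-x_v$ with an arc $o\to v$. At the point where $x$ is the incidence vector of $U\setminus Z$ and $z_{uv}=x_ux_v$, such a form indicates whether its arc enters $Z$. The sum of all the forms is therefore $\sum\alpha_vx_v-\sum\gamma_ez_e-g(U)$.

The forms of one arborescence add up to $\kappa+\sum_{v\in U}(\deg_F(v)-1)x_v-z(F)$, where $F$ is the forest obtained by deleting $o$. Inequality (9) says that this sum is at least 1. Thus our inequality is a sum of $\sigma$ inequalities (9) and of constraints (2). For $F=\emptyset$, inequality (9) follows from (1) and (2), so the summand that induces the facet has $F\ne\emptyset$. $\square$

Together with Corollary 1, this lists all nontrivial facets with such a support.

### 4.2. Disjoint Edges

The next result includes the graphs for which a description was conjectured in [9]. Inequality (10) is valid for every matching $M$ of $G-A$ when $|A|+k$ is odd, because $2x(A)+2z(M)\le x(A)+x(V)\le|A|+k$.

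**Theorem 5.** *If $G$ has maximum degree at most one, then $P(G,k)$ is described by (1), (2) and the inequalities (10) with $|A|+k$ odd and $M\subseteq E(V\setminus A)$.*

*Proof.* Consider a nontrivial facet $\sum\alpha_vx_v-\sum\gamma_ez_e\ge\beta$, with $\gamma\ge0$ and set function $g$. By linear programming duality, we can add a multiple of (1) so that the left-hand side has the same minimum over (1)–(2) as over (2) alone. This minimum is less than $\beta$, since the facet is nontrivial. As (2) is integral, $g$ has minimizers over all subsets of $V$ with fewer than $k$ vertices and with more than $k$ vertices, but none with exactly $k$.

Partition $V$ into *blocks*: the edges with $\gamma_e>0$, and the remaining single vertices. The function $g$ is minimized block by block. The sizes of the minimizers of one block form an interval of integers or the set $\{0,2\}$. If some block had two consecutive sizes, the possible total sizes would form an interval, which would contain $k$. So each block has one minimizing size, or the sizes $\{0,2\}$. The total sizes form a progression of difference two that contains $k-1$ and $k+1$.

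Let $M$ consist of the edge blocks whose minimizers have even size. It is nonempty, because some block has sizes $\{0,2\}$. Every other block has a unique minimizer. For an edge block $uv$, this follows from $g(\{u\})+g(\{v\})>g(\emptyset)+g(\{u,v\})$. Let $A$ be the union of these unique minimizers, and let $B=V\setminus(A\cup V(M))$. All total sizes have the parity of $|A|$, so $|A|+k$ is odd.

Let $S$ be a tight set. In some block $W$, the parity of $|S\cap W|$ differs from that of the minimizers of $W$. We can keep $S\cap W$ and choose minimizers in all other blocks so as to obtain a $k$-set. Indeed, if $W$ has one minimizing size, then $|S\cap W|$ differs from it by one, and both $k-1$ and $k+1$ are total sizes. If $W$ has sizes $\{0,2\}$, then $|S\cap W|=1$, and the other blocks attain the total $k-1$.

Since $S$ minimizes $g$ among $k$-sets, it must already be a minimizer in every block other than $W$. The integer points of the facet also have $z_{uv}=x_ux_v$ on $M$. Hence they all satisfy

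$$\sum_{a\in A}(1-x_a)+x(B)+\sum_{uv\in M}(x_u+x_v-2z_{uv})=1,$$

where $W$ contributes 1 and every other block contributes 0. By (1), this is equality in (10). As $M\ne\emptyset$, inequality (10) induces a proper face, which must be the given facet. $\square$

## 5. Concluding Remarks

The five facet families of [3] arise from one construction, in which the items of a mixed knapsack inequality are replaced by trees. We have determined when the construction gives a facet if $A$ and $B$ are nonempty, and for arbitrary $A$ and $B$ in the uniform case. Non-uniform inequalities with $A$ or $B$ empty are valid by Theorem 1, but we have no exact facet criterion for them.

We have not studied separation or run computational experiments. Separating the tree and forest inequalities is NP-complete [3], so heuristics for the larger family would be useful. It would also be interesting to extend Theorem 4 to supports of $k+2$ vertices, and to identify all graphs whose polytope is described by (1), (2) and the threshold inequalities.
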